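\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}

\newcommand{\bin}{\{0,1\}}
\newcommand{\ILFST}{\mathrm{ILFST}}
\newcommand{\ILPDC}{\mathrm{ILPDC}}
\newcommand{\ILUPDC}{\mathrm{ILUPDC}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\Dy}{\mathcal{D}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\pre}{\upharpoonright}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Pushdown Depth under Lossless Transducers\\ and Rational Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the slow growth law of Jordon and Moser, an information lossless finite-state transducer cannot create pushdown depth. This paper asks whether such a transducer can destroy it. We show that it can, and we give a decidable characterisation of the transducers that do. Finite-state depth, in contrast, is never destroyed. Long division by $3$ is an extreme example. For every $0<\beta<1/2$ we build a normal real $x$ such that, for all rationals $q\neq0$ and $r$, the binary expansion of $qx+r$ has pushdown depth level at least $1/2-\beta$ if $q$ and $r$ are dyadic, and is incompressible by lossless pushdown compressors otherwise. Hence Wall's theorem, that rational arithmetic preserves normality, has no analogue for pushdown incompressibility. We also determine exactly which sets of pairs $(q,r)$ occur as the set for which $qx+r$ is pushdown deep. As in the definition of pushdown depth, all compressors are deterministic and make boundedly many moves per input bit.
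\end{abstract}

\section{Introduction}

Bennett's logical depth \cite{Bennett} is meant to single out data whose structure is real but hard to find. Neither trivial nor random data is deep. A third basic property, the \emph{slow growth law}, says that a simple process cannot turn shallow data into deep data.

Doty and Moser \cite{DM} brought these ideas down to the level of finite automata. Jordon and Moser \cite{JM} then defined \emph{pushdown depth} (PD-depth). A sequence is PD-deep if pushdown compressors save a linear number of bits over compressors whose stack is unary. They built sequences for which the saving per bit, called the depth level, is arbitrarily close to $1/2$. Both papers give a slow growth law for information lossless finite-state transducers (ILFSTs): if $T$ is an ILFST and $T(S)$ is deep, then $S$ is deep.

We study the opposite direction, which does not seem to have been considered. \emph{Can an ILFST turn a PD-deep sequence into a shallow one?} At first sight it cannot. Both papers quote a theorem saying that every ILFST can be undone by another one, and the slow growth law for the inverse would then settle the matter. However, that theorem needs an extra hypothesis. Huffman \cite{Huffman} and Even \cite{Even} distinguish lossless machines from lossless machines \emph{of finite order}, and only the latter can be inverted with bounded delay. Long division by $3$ is lossless but has no finite-state inverse (Remark~\ref{rem:div}). We give a proof of the slow growth law for PD-depth that needs no inverse. The question above then has the following answers.

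\begin{itemize}
\item An ILFST maps every PD-deep sequence to a PD-deep sequence if and only if it has no \emph{fork}. A fork consists of two different infinite paths that start at the same state, stay in its strongly connected component and give the same output. This condition is decidable (Theorem~\ref{thm:dichotomy}). Finite-state depth is preserved by every ILFST (Theorem~\ref{thm:fs}).
\item For every $0<\beta<1/2$ there is a normal real $x$ with PD-depth level at least $1/2-\beta$ such that no lossless pushdown compressor compresses $x/3$ or $x+1/3$ at all. The same $x$ works for every $qx+r$ with rational $q\ne0$ and $r$ that are not both dyadic (Theorem~\ref{thm:arith}). In particular, multiplying by $3$ or adding $1/3$ can create depth from a pushdown incompressible real.
\item For any real $x$, the set of rational affine maps $g$ for which $g(x)$ is PD-deep is closed under applying a further affine map with dyadic coefficients. This is the only restriction. Every such set occurs, and all the other images of $x$ can be made pushdown incompressible (Theorem~\ref{thm:sets}).
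\end{itemize}

Reals are identified with their binary expansions. We use the compressors of \cite{JM,MMP} throughout; they are deterministic and make a bounded number of $\lambda$-transitions per input bit.

The closest earlier results on arithmetic go the other way. Wall \cite{Wall} proved that $x\mapsto qx+r$ preserves normality, which is the same as finite-state incompressibility. Doty, Lutz and Nandakumar \cite{DLN} showed that these maps even preserve finite-state dimension. A single counter does not help to compress normal sequences \cite{BCH}, so Wall's theorem also holds for one-counter incompressibility. Carton and Perifel \cite{CP} showed that a deterministic stack does help, by compressing a normal sequence over an alphabet of at least seven letters. Our results show that the invariance fails at this level, and identify the maps for which it fails.

The pushdown compressible sequences of \cite{DN,MMP,JM,CP} consist of long strings followed by their reversals, and so do ours. The new ingredient is a way of hiding the reversal. A run $10^j$ tells our compressor to discard the last $j$ bits it stored, and a run $01^j$ tells it to ignore the next $j$ bits. The first instruction requires popping during the run and the second requires pushing. After division by $3$, suitably placed runs of the two kinds look the same until they are over. A compressor reading the quotient must therefore commit itself too early, and we choose the instruction that it gets wrong. Most of the work lies in showing that no compressor can recover from this mistake.

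\section{Preliminaries}

\subsection{Notation}

Strings and sequences are binary, and logarithms are in base $2$. We write $S\pre n$ for the prefix of $S$ of length $n$, and $\mu$ for the uniform measure on sequences. \emph{Time} $t$ in a computation is the moment when $t$ bits have been read. The \emph{window} of a sequence on a time interval is the substring read during that interval.

$K$ denotes plain Kolmogorov complexity. For any $w$, more than half of the strings $x\in\bin^m$ satisfy $K(x\mid w)\ge m-1$. We use symmetry of information \cite{LV} in the form
\[
K(xy\mid w)=K(x\mid w)+K(y\mid x,w)\pm O(\log|xy|).
\]
For a function $C$ on strings, $\rho_C(S)$ and $R_C(S)$ are the lower and upper limits of $|C(S\pre n)|/n$.

\subsection{Finite-State Transducers}

A \emph{finite-state transducer} (FST) $T$ is a deterministic finite automaton, all of whose states are reachable, that outputs a string on each transition. It is \emph{information lossless} if every string $x$ is determined by the output $T(x)$ together with the final state. ILFSTs are closed under composition. No cycle of an ILFST has empty output, so there are $a,b>0$ with $b|x|-1\le|T(x)|\le a|x|$ for all $x$. In particular $T$ maps each sequence $S$ to a sequence $T(S)$. Let $\rho_{\FS}(S)$ be the infimum of $\rho_T(S)$ over all ILFSTs.

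\begin{theorem}[see \cite{BH}]\label{thm:normal}
A sequence $S$ is normal if and only if $\rho_{\FS}(S)=1$.
\end{theorem}

\begin{remark}\label{rem:div}
Long division by an integer $m\geq1$ is an FST whose states are the remainders. In state $p$ on input $b$, it outputs $\lfloor(2p+b)/m\rfloor$ and moves to $(2p+b)\bmod m$. It is lossless because quotient and remainder determine the dividend. For $m=3$, starting from remainder $0$, both $10^\omega$ and $01^\omega$ give the output $0(01)^\omega$. So this ILFST has no inverse, and the inversion statements \cite[Theorem 3.1]{DM} and \cite[Theorem 2.4]{JM} do not hold for all ILFSTs. We use neither these statements nor results derived from them.
\end{remark}

\subsection{Pushdown Compressors}

A \emph{pushdown compressor} \cite{MMP,JM} is a deterministic transducer with a stack over $\bin$ and a bottom symbol that is never removed. A transition depends on the state, the input bit and the top symbol. It outputs a string and replaces the top symbol by a string. The compressor may also pop without reading, but only a bounded number of these \emph{$\lambda$-transitions} may occur in a row. Larger stack alphabets can be simulated by a fixed-length code.

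Losslessness is defined as for FSTs. $\ILPDC$ is the class of lossless pushdown compressors, and $\ILUPDC$ is the subclass of those that only push the symbol $0$. The latter includes all ILFSTs. Let $\rho_{\PD}(S)$ and $R_{\PD}(S)$ be the infima of $\rho_C(S)$ and $R_C(S)$ over $C\in\ILPDC$. We call $S$ \emph{PD-incompressible} if $\rho_{\PD}(S)=1$.

\begin{lemma}[{\cite[Lemma 4.3]{JM}}]\label{lem:compose}
If $C\in\ILPDC$ and $T\in\ILFST$, then $x\mapsto C(T(x))$ is computed by an ILPDC.
\end{lemma}

\subsection{Real Numbers}

For a real $y$, let $\ex y$ be the binary expansion of its fractional part that does not end in $1^\omega$. Notions defined for sequences are applied to $y$ through $\ex y$. We say that $y$ \emph{extends} a string $w$ if $y\in[0,1)$ and $w$ is a prefix of $\ex y$.

Let $\Aff$ be the group of maps $y\mapsto qy+r$ with $q,r$ rational and $q\ne0$. Let $\Dy\subset\Aff$ consist of the maps for which $q$ and $r$ are \emph{dyadic}, meaning that their denominators are powers of $2$. The next lemma is a form of the carry argument of \cite{DLN}.

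\begin{lemma}\label{lem:windows}
For each $g\in\Aff$ there is a $B$ with the following property. For every real $y$ and every interval, each of the windows of $\ex y$ and $\ex{g(y)}$ on that interval belongs to a list of at most $B$ strings computable from the other window.
\end{lemma}

\begin{proof}
Write $g(y)=(ay+b)/m$ with integers $a,b$ and $m\ge1$. Let $\tau$ be the fractional part of $2^ty$. Then $2^tg(y)\equiv(a\tau+e)/m \pmod 1$ for some $e\in\{0,\dots,m-1\}$. The window of $\ex y$ on $[t,t+\ell]$ confines $\tau$ to an interval of length $2^{-\ell}$. This confines $2^tg(y)\bmod 1$ to $m$ arcs of length $|a|2^{-\ell}/m$, which leaves at most $|a|+2m$ possible windows of $\ex{g(y)}$. For the other direction, use $g^{-1}$.
\end{proof}

\section{Pushdown Depth}

\begin{definition}[\cite{JM}]
For $\alpha>0$, we write $\text{PD-depth}(S)\ge\alpha$ if for every $C\in\ILUPDC$ there is a $C'\in\ILPDC$ such that
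\[
|C(S\pre n)|-|C'(S\pre n)|\ge\alpha n
\]
for all but finitely many $n$. The sequence $S$ is \emph{PD-deep} if this holds for some $\alpha>0$.
\end{definition}

PD-incompressible sequences are not PD-deep, as one sees by taking $C$ to be the identity. Rational numbers are neither PD-deep nor PD-incompressible, since ILFSTs compress them to arbitrarily small ratios.

\subsection{Basic Properties of Pushdown Depth}

An ILFST reading $T(x)$ may be unable to recover $x$. The following block coding argument shows that it can still match any unary-stack compressor that reads $x$.

\begin{lemma}\label{lem:transfer}
For all $T\in\ILFST$, $C\in\ILUPDC$ and $\varepsilon>0$ there is an $F\in\ILFST$ such that $|F(T(x))|\le|C(x)|+\varepsilon|x|$ for all $x$.
\end{lemma}

\begin{proof}
Let $\ell$ be large. Cut $T(x)$ into blocks $v_1,v_2,\dots$ of length $\ell$ and a shorter remainder. Cut $x$ into pieces $x_1,x_2,\dots$ at the first times when the output of $T$ covers $v_1$, then $v_1v_2$, and so on. Then $|x_i|=O(\ell)$. Let $o_i$ be the output of $C$ while it reads $x_i$.

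During $x_i$ the compressor $C$ sees only the top $O(\ell)$ symbols of its unary stack. Since $C$ is lossless, $x_i$ is determined by $o_i$, the length $|x_i|$, the states of $C$ before and after $x_i$, and the initial stack height truncated at $O(\ell)$. In turn $v_i$ is determined by $x_i$, $\ell$, a state of $T$ and the $O(1)$ bits of $v_i$ that were output before $x_i$. Hence $K(v_i)\le|o_i|+O(\log\ell)$.

Let $F$ replace each block of length $\ell$ by a shortest description of it, preceded by the length of that description in a field of fixed width $O(\log\ell)$. An unfinished block is kept in the state. Then $F$ is an ILFST and $|F(T(x))|\le|C(x)|+O(|x|\log\ell/\ell)$.
\end{proof}

Taking $T$ to be the identity shows that ILUPDCs do not compress normal sequences, as was proved for counters in \cite{BCH}. This gives the following test for depth.

\begin{corollary}\label{cor:normaldeep}
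If $S$ is normal and $0<\alpha<1-R_{\PD}(S)$, then $\textup{PD-depth}(S)\ge\alpha$.
\end{corollary}

The lemma also gives the slow growth law stated in \cite[Theorem 4.4]{JM}, for all ILFSTs.

\begin{theorem}[Slow Growth Law]\label{thm:sgl}
If $T\in\ILFST$ and $T(S)$ is PD-deep, then $S$ is PD-deep.
\end{theorem}

\begin{proof}
Let $\text{PD-depth}(T(S))\ge\alpha$ and $|T(x)|\ge b|x|-1$. Given $C\in\ILUPDC$, take $F$ from Lemma~\ref{lem:transfer} with $\varepsilon=\alpha b/3$. Let $C'\in\ILPDC$ beat $F$ on $T(S)$ by $\alpha$ bits per input bit. For all long prefixes $x$ of $S$,
\[
|C(x)|-|C'(T(x))|\ge\alpha|T(x)|-\varepsilon|x|\ge\alpha b|x|/2 .
\]
By Lemma~\ref{lem:compose}, $C'\circ T$ is an ILPDC.
\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $x$ be irrational and $f\in\Dy$. Then $\rho_{\PD}(f(x))\le\rho_{\PD}(x)$ and $R_{\PD}(f(x))\le R_{\PD}(x)$. If $x$ is PD-deep, so is $f(x)$.
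\end{lemma}

\begin{proof}
Write $f(x)=\pm m2^ex+r$ with $m\geq1$ odd, $e$ an integer and $r$ dyadic. For a large fixed $t$ we have $2^tf(x)\equiv\pm m\tau\pmod1$, where $\tau$ is the fractional part of $2^{t+e}x$. Let $T$ store its first $t$ input bits in its state and output $\ex x\pre(t+e)$. It then divides the remaining input by $m$, starting from the remainder $\lfloor m\tau\rfloor$ and first complementing each bit if the sign is negative. This ILFST maps $\ex{f(x)}\pre n$ to $\ex x\pre(n+e)$ for all $n\ge t$. Apply Lemma~\ref{lem:compose} and Theorem~\ref{thm:sgl}.
\end{proof}

\subsection{Transducers without Forks}

\begin{definition}
A \emph{fork} of an ILFST consists of a state $p$ and sequences $X_0,X_1$ with different first bits, such that the runs from $p$ on $X_0$ and $X_1$ stay in the strongly connected component of $p$ and have the same infinite output.
\end{definition}

Remark~\ref{rem:div} exhibits a fork of division by $3$. Forks can be found by a variant of the testing graph of \cite{Even}.

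\begin{lemma}\label{lem:fork}
It is decidable whether an ILFST has a fork. If it has one, then it has one in which $X_0$ and $X_1$ are ultimately periodic.
\end{lemma}

\begin{proof}
Follow two runs from $p$ that start with different bits, stay in the component of $p$ and have compatible outputs. Always advance a run whose output is not longer than that of the other. Record the two states, which run is ahead, and its surplus output. The surplus is a suffix of the output of one transition, so the records form a finite graph. Along an infinite path in this graph both runs advance infinitely often, since no cycle has empty output. Thus there is a fork at $p$ exactly when there is an infinite path from the initial record. If there is one, there is an ultimately periodic one.
\end{proof}

\begin{lemma}\label{lem:nofork}
If $T\in\ILFST$ has no fork and $S$ is PD-deep, then $T(S)$ is PD-deep.
\end{lemma}

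\begin{proof}
By Theorem~\ref{thm:sgl} it suffices to find $U\in\ILFST$ with $U(T(S))=S$. After some prefix $w$ of $S$, the run of $T$ stays in one component $G$. By K\"onig's lemma there is an $\ell$ such that two paths in $G$ from the same state begin with the same bit whenever their outputs share a prefix of length $\ell$. We take $\ell$ larger than the length of the output of any transition.

The transducer $U$ buffers its input until it has seen $T(w)$, then outputs $w$ and clears the buffer. From then on it holds a state $p$ of $T$. Whenever the buffer has $\ell$ bits, $U$ looks for a path in $G$ from $p$ whose output begins with the buffer. It outputs the first bit of that path, updates $p$, and deletes the output of that transition from the front of the buffer. This is repeated until the buffer is shorter than $\ell$. Clearly $U(T(S))=S$.

If the input does not begin with $T(w)$, or no path is found, then $U$ fails. It freezes its buffer, outputs $0111$, and afterwards outputs $0b$ for each input bit $b$. Until a failure, the input of $U$ is $T(\text{output})$ followed by the buffer. After a failure, which is recorded in the state, the last occurrence of $111$ in the output shows where it happened. Hence $U$ is lossless.
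\end{proof}

\section{Pushdown Compressors on Random Input}

This section shows that if a compressor's stack grows linearly on random input, then the compressor keeps laying down stack segments that random input is unlikely to remove.

\subsection{Stack Machines}

It is convenient to use a normal form. A \emph{stack machine} has finitely many states and a stack over a finite alphabet $\Gamma$. The stack is infinite downwards and initially filled with a dummy symbol. On each input bit the machine outputs a string and either pushes one symbol, pops one symbol or leaves the stack alone. These actions depend only on the state and the bit. The next state may also depend on the popped symbol. The \emph{height} is the number of pushes minus the number of pops. Losslessness is defined as before. The \emph{stackless} lossless machines, which never push or pop, are the ILFSTs.

\begin{lemma}\label{lem:normalform}
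For $C\in\ILPDC$ and $T\in\ILFST$ there are a lossless stack machine $M$ and a $D\geq1$ such that $M(x)=C(T(x))$ for all $x$, and the height of $M$ after $x$ is within a constant of $1/D$ times the height of $C$ after $T(x)$.
\end{lemma}

\begin{proof}
Choose $D$ so that one bit of $x$ makes $C$ inspect at most $D$ stack symbols and change its height by at most $D$. Pad the stack of $C$ with dummy symbols. The state of $M$ holds the states of $T$ and $C$ and a buffer containing between $D$ and $2D-1$ top symbols. The other symbols are stored in blocks of $D$. After each bit, pushing or popping at most one block restores the size of the buffer.
\end{proof}

\subsection{Locks}

Fix a stack machine $M$ and a constant $0<\gamma\le1/4$. A string or sequence is \emph{safe} from a state $h$ if $M$, started in $h$, never goes below its initial height on it. This does not depend on the stack contents. Let $\Omega_h$ be the set of sequences safe from $h$. A \emph{loop} at $h$ is a nonempty string that is safe from $h$ and leads back to state $h$. It is \emph{prime} if it is not a concatenation of two loops. A time in an infinite run is an \emph{$h$-floor} if the state is then $h$ and the remaining input lies in $\Omega_h$. Cutting a random run at such times is the method of Esparza, Ku\v cera and Mayr \cite{EKM}.

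Suppose $\mu(\Omega_h)>0$. The run from $h$ on $uX\in\Omega_h$ has its first positive $h$-floor at time $|u|$ exactly when $u$ is a prime loop and $X\in\Omega_h$. So under $\mu(\cdot\mid\Omega_h)$ the $h$-floors form a renewal process. The strings between them are independent, each equals the prime loop $u$ with probability $2^{-|u|}$, and the process stops with the remaining probability. For uniform input and any initial configuration, the same description holds from the first $h$-floor on. Indeed, given that $t$ is an $h$-floor, the input before $t$ decides whether it is the first one.

Call $h$ \emph{steady} if $\mu(\Omega_h)>0$, some loop at $h$ increases the height, and
\[
\sum_{u\text{ prime}}2^{-|u|}=1,\qquad\sum_{u\text{ prime}}|u|\,2^{-|u|}<\infty .
\]
Call a string \emph{balanced} from $h$ if it is safe from $h$ and ends at the initial height.

\begin{lemma}\label{lem:key}
Each steady $h$ has a loop $u_h$ that increases the height and satisfies $\mu\{X:u_hvX\notin\Omega_h\}\le\gamma$ for every $v$ balanced from $h$.
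\end{lemma}

\begin{proof}
Let $f(u)=\mu\{X:uX\notin\Omega_h\}$. By the Lebesgue density theorem, $f(X\pre t)\to0$ for almost every $X\in\Omega_h$. Almost every such $X$ has arbitrarily long prefixes that are height-increasing loops. So $f$ takes arbitrarily small values on such loops $u$. For balanced $v$, the value $f(uv)$ depends on $v$ only through the state it leads to. We may therefore assume $|v|\le a$, where $a$ depends only on $M$. Then $f(uv)\le2^af(u)$.
\end{proof}

\begin{definition}
A \emph{lock} in a run is a time interval at whose start $M$ is in a steady state $h$ and during which it reads $u_h$. Its \emph{level} is the height at its end. The lock \emph{stands} for as long as the height does not go below its level, and after that it has \emph{fallen}. Locks are \emph{disjoint} if they share no input bit. The \emph{rise} of $M$ on a string is its final height minus its least height while reading that string.
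\end{definition}

Disjoint standing locks have strictly increasing levels, so each input bit makes at most one of them fall. The next lemma gives two situations in which locks appear, and shows that an input which makes many of them fall is compressible.

\begin{lemma}\label{lem:locks}
There is a $c\in(0,1)$, depending only on $M$ and $\gamma$, such that the following hold. The terms $o(1)$ refer to $m\to\infty$ and are uniform in the configuration from which $x$ is read.
\begin{enumerate}
\item Fix $\eta,\zeta\in(0,1)$. All but a fraction $o(1)$ of the strings $x\in\bin^m$ have this property: if the rise on $x$ is at least $\eta m$, then every interval $I\subseteq[(1-\eta/2)m,m]$ with $|I|\ge\zeta m$ contains at least $c|I|$ disjoint locks that stand at the end of $x$.
\item Suppose the current height is the level of a standing lock. Then all but a fraction $\gamma+o(1)$ of the strings $x\in\bin^m$, if read next, contain at least $cm/2$ disjoint locks that stand at the end of $x$.
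\item Suppose $r$ disjoint locks lie in an interval during which $M$ read $v$. If they all stand when $M$ begins to read $x$ and all fall during $x$, then $K(x\mid v)\le|x|-r+O(\log|xv|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In parts 1 and 2 let $x$ be a prefix of a uniformly random sequence $X$. For steady $h$, write $u_h$ as a concatenation of $a$ prime loops. Divide the prime loops that follow the first $h$-floor into consecutive groups of $a$. The groups that spell $u_h$ are disjoint locks that never fall. By the strong law of large numbers, the first $t$ steps after that floor contain $c_ht+o(t)$ of them, for some $c_h>0$. Choose $c\in(0,1)$ smaller than every $c_h$. For each fixed $\zeta>0$, the following then holds with probability $1-o(1)$.
\begin{itemize}
\item[$(*)$] If $h$ is steady and $t\le m$ is an $h$-floor, then every interval $I\subseteq[t,m]$ with $|I|\ge\zeta m$ contains at least $c|I|$ disjoint locks that never fall.
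\end{itemize}

\emph{Part 1.} For each height between the least and the final one, consider the last time $t\le m$ at which $M$ has that height. The input from $t$ to $m$ is safe. If the rise is at least $\eta m$, then at least $\eta m/2-1$ of these times are at most $(1-\eta/2)m$. The expected number of these times that are not floors is at most
\[
\sum_{s\le m}\sum_h\mu\{X: X\pre s\text{ is safe from }h\text{ but }X\notin\Omega_h\}=o(m),
\]
since the summands tend to $0$ as $s\to\infty$. If $h$ is not steady, then either all $h$-floors have the same height, or the expected number of $h$-floors up to time $m$ is $o(m)$ by the elementary renewal theorem. By Markov's inequality, outside an event of probability $o(1)$, a rise of $\eta m$ therefore forces a floor with a steady state by time $(1-\eta/2)m$. Now use $(*)$.

\emph{Part 2.} The input since the start of the lock is $u_hv$, with $v$ balanced from $h$. With probability at least $1-\gamma$ we have $u_hvX\in\Omega_h$, and then an $h$-floor almost surely occurs during $X$. This event, and the time of the first such floor on it, depend only on $X$, $h$ and the current state. There are finitely many pairs of states, so with probability at least $1-\gamma-o(1)$ an $h$-floor occurs by time $m/2$. Apply $(*)$ to $[m/2,m]$.

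\emph{Part 3.} Number the locks $1,\dots,r$ from the lowest. Write $x=x'x''$, where $x'$ is the shortest prefix after which the height is the level of lock $r$. Consider uniform input from that moment on. To make lock $1$ fall, $M$ must do the following for each $i=r,r-2,r-4,\dots$ with $i\ge2$: reach the level of lock $i$ for the first time, and then go below the height at which lock $i$ began. These tasks occupy successive time intervals. By Lemma~\ref{lem:key}, each is completed with conditional probability at most $\gamma$. So lock $1$ falls with probability at most $\gamma^{(r-1)/2}\le2^{1-r}$.

The state after $x'$ and the stack above the level of lock $1$ can be computed from $v$ and $O(\log|v|)$ further bits. From these and $|x''|$ we can list the at most $2^{|x''|+1-r}$ strings of length $|x''|$ that make lock $1$ fall. We describe $x$ by $x'$ and the index of $x''$ in this list.
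\end{proof}

\section{Hiding a Reversal}

\subsection{The Compressor}

For $k\ge14$ we define a compressor $P_k$. It parses its input into the following \emph{commands}, and treats an empty stack as if it were filled with zeros.
\begin{itemize}
\item \emph{Push}: $0x$ with $|x|=k$. The bits of $x$ are pushed.
\item \emph{Erase}: $10\cdot10^j1$ with $j\ge0$. One bit is popped for each of the $j$ zeros.
\item \emph{Skip}: $10\cdot01^j0\cdot z$ with $j\ge0$ and $|z|=j$. A marker is pushed for each of the $j$ ones, and a marker is popped for each bit of $z$.
\item \emph{Match}: $11\cdot vb$ with $b\in\bin$. One bit is popped for each bit of $vb$ and compared with it. The bits of $v$ agree, and $b$ is the first bit that does not.
\end{itemize}
We say that $P_k$ is \emph{ready} when it is between commands. The value of a pushed bit has no effect on the parsing unless that bit is popped.

To produce its output, $P_k$ cuts the input into blocks of $k$ bits, regardless of the commands. If a block lies inside the part $v$ of a match command, it outputs $0$. Otherwise it outputs $1$ followed by the block. An unfinished block is kept in the state. A decoder that simulates $P_k$ reads each output $0$ as the top $k$ bits of the stack, so $P_k\in\ILPDC$.

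Random input contains commands of all four kinds, but most of it is stored.

\begin{lemma}\label{lem:P}
Suppose $P_k$ is ready. For all but a fraction $o(1)$ of the strings $x\in\bin^m$, uniformly in the stack contents, the following hold. On $x$, the number of bits pushed exceeds the number of bits popped by at least $(1-7/k)m$, not counting markers. After $x$, some string of length at most $\sqrt m$ makes $P_k$ ready.
\end{lemma}

\begin{proof}
On uniform input the kinds and lengths of the commands are independent and identically distributed, whatever the stack holds. The four kinds have probabilities $\frac12,\frac18,\frac18,\frac14$, mean lengths $k+1,5,6,4$ and mean gains $k,-1,0,-2$. The ratio of mean gain to mean length is $(4k-5)/(4k+23)>1-7/k$. The claims follow from the law of large numbers and the exponential tails of the lengths.
\end{proof}

\subsection{Observers}

We build a real $y\in[0,1)$ whose expansion is read by $P_k$. An \emph{observer} is a pair $(g,M)$, where $g\in\Aff$ and $M$ is a lossless stack machine. The machine $M$ reads $\ex{g(y)}$, which we call its \emph{view}. The next definition describes observers that can be prevented from treating skip and erase commands differently.

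\begin{definition}\label{def:blind}
An observer $(g,M)$ is \emph{blind} (for $P_k$) if there is a $B$ with the following property. For every string $w$ there are a push command $s$ and sequences $A_0,A_1$ such that, with $w'=ws10$ and $n=|w'|$:
\begin{enumerate}
\item If $j\ge2B$ and $y$ extends $w'01^j$, then its view agrees with $A_0$ on the first $n+j-B$ bits. The same holds for $w'10^j$ and $A_1$.
\item From time $n+B$ on, $A_0$ is periodic with period at most $B$.
\item For every $H$, if $M$ has height at least $H$ at all times $t\ge n$ on $A_0$, then it has height at least $H-B$ at all times $t\ge n$ on $A_1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:blind}
If $g\in\Aff\setminus\Dy$, then every observer $(g,M)$ is blind for every $P_k$.
\end{lemma}

\begin{proof}
Let $g(y)=qy+r$, and let $p$ be the dyadic rational $0.ws101$. We can choose $s$ so that $g(p)$ is not dyadic. If $q$ is dyadic, then $r$ is not, and any $s$ will do. Otherwise, two push commands that differ in one bit give values of $g(p)$ that differ by $\pm q$ times a power of $2$, so one of them will do.

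Take $A_0=A_1=\ex{g(p)}$, which makes condition 3 trivial. Write $g(y)=(ay+b)/(2^em)$ with integers $a,b$, $e\ge0$ and odd $m\geq1$. For $t>n+e$, the number $2^tg(p)$ is a multiple of $1/m$ but not an integer. This gives condition 2. It also shows that $2^tg(p)$ is at distance at least $1/m$ from the integers. If $y$ extends $w'01^j$ or $w'10^j$, then $|y-p|\le2^{-n-j}$. So $\lfloor2^tg(y)\rfloor=\lfloor2^tg(p)\rfloor$ for $t=n+j-B$, provided $j\ge2B$ and $B>\max(e,m,\log|a|)$. This is condition 1.
\end{proof}

\subsection{The Construction}

The sequence is built in rounds. The first part of a round consists of incompressible stretches, which $P_k$ mostly stores. After a stretch on which an observer stores a lot, we may insert one long command aimed at that observer. If it would pop far during the run, we insert a skip; otherwise we insert an erase. In both cases the observer is left with many locks made from bits that $P_k$ does not keep. The second part of the round repeats, in reverse, the bits that $P_k$ does keep. These are random relative to the locks, so they cannot make them all fall.

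\begin{lemma}\label{lem:round}
Let $k\ge14$ and $\varepsilon>0$, and let $\Obs$ be a finite set of observers, each blind or stackless. There is an $L$ such that, whenever $P_k$ is ready after $w$, there is a string $Z$ of length at most $L$, containing both bits, with the following properties.
\begin{enumerate}
\item $P_k$ is ready after $wZ$, and it outputs at most $(1/2+4/k)|Z|$ bits while reading $Z$.
\item For every $y$ extending $wZ$, every observer in $\Obs$ outputs at least $(1-\varepsilon)|Z|$ bits between times $|w|$ and $|wZ|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Constants.} Let $\kappa=|\Obs|$, which we may assume is positive. Choose $B$ large enough for Lemma~\ref{lem:windows} and Definition~\ref{def:blind}, for all observers concerned. Put $\gamma=2^{-B-4}/B$, and choose $c$ small enough for Lemma~\ref{lem:locks}, for all machines in $\Obs$.

Suppose one of these machines reads a periodic sequence of period at most $B$. The time it needs to go one below its current height depends only on its state and the remaining input, and there are finitely many such pairs. So there is a $B_1\ge1$ such that, if the height ever drops by $D$, it does so within $B_1D$ steps. Put $B_2=5B_1+6/c$.

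Let $\eta>0$ be small in terms of $k$, $\varepsilon$ and $\Obs$. Put $N=\lceil\kappa/\eta\rceil$ and choose $\theta>0$ with
\[
4B_2\theta\le\min(\eta,c^2/4).
\]
Finally let $m$ be large, and put $d_i=\theta^im$. Asymptotic notation refers to $m\to\infty$ and is uniform in $w$ and $y$.

\medskip\emph{The first part.} We append a string $W$ to $w$ in steps $i=1,\dots,N$. The compressor $P_k$ is ready before and after each step. The observers are kept in a queue.

Step $i$ begins with a \emph{stretch} $x_i\in\bin^m$ such that:
\begin{itemize}
\item $x_i$ has complexity at least $m-1$ given everything before it;
\item $x_i$ has the properties in Lemma~\ref{lem:P};
\item for every observer and every $y$ extending the result, the corresponding window of the view has the property in Lemma~\ref{lem:locks}(1), with $\zeta=\theta^N$.
\end{itemize}
Such a stretch exists. By Lemma~\ref{lem:windows}, each observer starts the stretch in one of at most $B$ configurations, and each bad window excludes at most $B$ strings. So the last two conditions exclude only a fraction $o(1)$ of the strings.

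Let $n_0$ be the time at which the stretch ends. Append at most $\sqrt m$ bits to make $P_k$ ready. The reals extending the current string now form an interval of length at most $2^{-n_0}$. Its closure contains boundedly many points $y$ at which $2^{n_0}g(y)$ is an integer for the map $g$ of some observer. Append boundedly many push commands so that the new interval avoids these points. All views are now fixed up to time $n_0$.

Call an observer \emph{active} if its rise during the stretch is at least $\eta m$. If none is active, the step ends. Otherwise the first active observer $(g,M)$ in the queue becomes the \emph{target} and moves to the back. It is not stackless, so it is blind. Append the string $s10$ from Definition~\ref{def:blind}, and let $n,A_0,A_1$ be as there. Note that $n-n_0=o(m)$. Write $d=d_i$, and let $H$ be the height of $M$ at time $n_0$. Since $4d/c\le\eta m/2$, every interval $I\subseteq[n_0-4d/c,n_0]$ with $|I|\ge d$ contains at least $c|I|$ disjoint locks standing at time $n_0$.

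\smallskip\emph{Case 1: on $A_0$, the height of $M$ is below $H-2d$ at some time $t\ge n$.} Take a lock in $[n_0-2d,n_0-d]$ that stands at time $n_0$. Its level is at least $H-2d$. It is also at most $H-cd$, because of the locks in $[n_0-d,n_0]$. Let $n+j_0$ be the first time after $n_0$ at which $M$ is at this level on $A_0$. Then
\[
cd-o(m)\le j_0\le2B_1d+o(m).
\]
Put $j=j_0+B$ and complete a skip command by appending $01^j0z$, where $z\in\bin^j$ is chosen as follows. The view agrees with $A_0$ up to time $n+j_0$, so Lemma~\ref{lem:locks}(2) applies at that time. The window from then to the end of $z$ has length $j+B+2$. By Lemma~\ref{lem:windows}, the exceptional windows exclude at most
\[
B(\gamma+o(1))2^{j+B+2}=(1/4+o(1))2^j
\]
strings $z$. Choose a $z$ that is not excluded and has complexity at least $j-1$ given everything before it. For every $y$ extending the result, this window contains at least $cj/2\ge c^2d/4$ disjoint locks that stand at the end of the step.

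\smallskip\emph{Case 2: otherwise.} Put $j=\lceil5d/c\rceil$ and complete an erase command by appending $10^j1$. By blindness, the height of $M$ stays at least $H-2d-2B-2$ from time $n_0$ to the end of the step. The interval $[n_0-4d/c,n_0]$ contained at least $4d$ disjoint standing locks, with distinct levels at most $H$. At least $d$ of them still stand. Since $j\ge4d/c+n-n_0$, no bit of this interval remains on the stack of $P_k$.

\smallskip In both cases the target now has at least $c^2d_i/4$ disjoint standing locks, lying in an interval none of whose bits is on the stack of $P_k$. We call these locks the \emph{barrier} of step $i$.

Apart from its stretch, step $i$ appends at most $B_2d_i$ bits, which we call \emph{extra} bits. By the choice of $\theta$, there are at most $\eta m/2$ extra bits in total, and at most $c^2d_i/8$ after step $i$.

\medskip\emph{The second part.} Let $V$ consist of the bits of $W$ that are still on the stack of $P_k$, read from the top. Put
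\[
Z=W\cdot11\cdot Vb,
\]
where $b$ is chosen to end the match command. We have
\[
Nm\le|W|\le(N+\eta)m,\qquad(1-7/k)Nm-\eta m\le|V|\le|W|.
\]
So $|Z|$ is bounded independently of $w$, and $Z$ contains both bits. On $Z$ the compressor $P_k$ outputs at most $|W|+|Z|/k+O(k)$ bits. For $k\ge14$ we have $1/(2-7/k)\le1/2+7/(3k)$. Property 1 follows when $\eta$ is small and $m$ is large.

\medskip\emph{$V$ is random relative to the barriers.} Let $J$ be the set of positions of $W$ outside the strings $01^j0$ and $10^j1$ appended in the two cases. The stretches and the strings $z$ fill all but $o(m)$ positions of $J$. There are at most $2N$ of them, so symmetry of information gives
\begin{equation}\label{eq:W}
K(W\mid w)\ge|J|-o(m)\ge Nm-o(m).
\end{equation}
Let $\mathcal W$ be the set of the $2^{|J|}$ strings that agree with $W$ outside $J$. It has a description of length $O(\log m)$. The \emph{pattern} of a string $W'\in\mathcal W$ is obtained by replacing with blanks those bits of $W'$ that are on the stack of $P_k$ after $wW'$. Let $W^\circ$ be the pattern of $W$. It has $|V|$ blanks, all in $J$.

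Changing bits that are pushed and never popped does not change the pattern. So each pattern with $|V|$ blanks, all in $J$, belongs to exactly $2^{|V|}$ strings of $\mathcal W$. There are thus at most $2^{|J|-|V|}$ such patterns, and $K(W^\circ\mid w)\le|J|-|V|+O(\log m)$. As $W^\circ$ and $V$ determine $W$, inequality \eqref{eq:W} yields
\begin{equation}\label{eq:V}
K(V\mid W^\circ,w)\ge|V|-o(m).
\end{equation}

\medskip\emph{No barrier falls completely.} Fix a real $y$ extending $wZ$ and an observer $(g,M)\in\Obs$. By Lemma~\ref{lem:windows}, we may pass between windows of $\ex y$ and windows of the view at a cost of $O(1)$ bits.

Suppose the observer was the target in step $i$. Each later stretch is incompressible given everything before it. By Lemma~\ref{lem:locks}(3), it makes only $O(\log m)$ locks of the barrier fall. The later extra bits make at most $c^2d_i/8$ fall. So at least $c^2d_i/9$ of them stand when $V$ begins. The interval containing the barrier has no blanks, so its window can be computed from $W^\circ$ and $O(\log m)$ bits. If all the remaining locks fell during $V$, Lemma~\ref{lem:locks}(3) would give
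\[
K(V\mid W^\circ,w)\le|V|-c^2\theta^Nm/9+O(\log m).
\]
This contradicts \eqref{eq:V}. Hence the lowest lock of the barrier stands until the end of $V$.

\medskip\emph{The output of the observer.} Each time the observer is active without being the target, another observer moves from ahead of it in the queue to behind it. So it is active in fewer than $\kappa$ steps after the last step in which it is the target. If it is never the target, it is active in fewer than $\kappa$ steps altogether. In either case, its rises on the stretches in question add up to at most $\kappa m+N\eta m\le2\eta Nm$.

If the observer has been a target, then during $V$ it uses only the symbols above the lowest lock of its last barrier. When $V$ begins, their number is at most
\[
4d_1/c+\eta m/2+2+2\eta Nm\le4\eta Nm .
\]
If it has never been a target, then at most $4\eta Nm$ symbols pushed since time $|w|$ are on its stack when $V$ begins. The rest of the stack can be computed from $w$ and $O(\log m)$ bits. In both cases, given $w$, we can specify the state and all of the stack used during $V$ with $4\eta Nm\lceil\log|\Gamma|\rceil+O(\log m)$ bits.

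Let $o_W$ and $o_V$ be the outputs of $M$ on the windows corresponding to $W$ and $V$. Search for a string of length $|V|$ that uses only the specified part of the stack, produces $o_V$ and leads to the correct final state. It behaves in the same way from the true configuration, so by losslessness it is the true window. Therefore
\[
K(V\mid w)\le|o_V|+4\eta Nm\lceil\log|\Gamma|\rceil+O(\log m).
\]
Losslessness also gives $K(W\mid w)\le|o_W|+O(\log m)$. With \eqref{eq:W} and \eqref{eq:V} we obtain
\[
|o_W|+|o_V|\ge|Z|-\eta m-4\eta Nm\lceil\log|\Gamma|\rceil-o(m).
\]
Since $|Z|\ge Nm$, property 2 follows when $\eta$ is small and $m$ is large.
\end{proof}

\begin{theorem}\label{thm:hide}
Let $k\ge14$, and let $\Obs$ be a countable set of observers, each blind or stackless. There is a normal $y\in[0,1)$ such that $R_{\PD}(y)\le1/2+4/k$ and $\rho_M(g(y))\ge1$ for all $(g,M)\in\Obs$.
\end{theorem}

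\begin{proof}
Add all stackless observers to $\Obs$ and enumerate it. Let $L_s$ be the bound of Lemma~\ref{lem:round} for the first $s$ observers and $\varepsilon=1/s$. Starting from the empty string, keep appending rounds $Z$. At length $n$, use the largest $s\le n$ with $L_s\le\sqrt n$, or $s=1$ if there is none. The resulting sequence has infinitely many zeros, so it is $\ex y$ for some $y\in[0,1)$. As $s\to\infty$ and the rounds have length $o(n)$, the bounds for single rounds give the stated limits. The real $y$ is normal by Theorem~\ref{thm:normal}.
\end{proof}

\section{Destroying Pushdown Depth}

\subsection{Lossless Transducers}

We can now answer the question of the introduction. Given a fork, we encode the runs of the skip and erase commands by its two branches.

\begin{theorem}\label{thm:dichotomy}
An ILFST $T$ maps every PD-deep sequence to a PD-deep sequence if and only if it has no fork. This property of ILFSTs is decidable.
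\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:fork} and~\ref{lem:nofork}, it remains to consider a fork $(p,X_0,X_1)$ with $X_b=u_bv_b^\omega$. We may assume that $u_b$ is nonempty and that $v_b$ labels a closed walk from the state that $u_b$ leads to.

Call a state \emph{branching} if it and both of its successors lie in the component of $p$. The state $p$ is branching. Each of the two closed walks contains a branching state, since otherwise no path inside the component could leave the walk and reach $p$. By lengthening $u_b$ and rotating $v_b$, we may assume that $u_b$ ends at a branching state. Let $e_b$ lead from there to $p$ and begin with a different bit from $v_b$.

Define an FST $E$ with states $*,0,1$ as follows.
\begin{itemize}
\item In state $*$ on input $b$, it outputs $u_b$ and moves to state $b$.
\item In state $b$ on input $1-b$, it outputs $v_b$ and stays.
\item In state $b$ on input $b$, it outputs $e_b$ and moves to $*$.
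\end{itemize}
Its initial state is an extra copy of $*$ that first outputs a fixed string leading $T$ to $p$. At each state of $E$, neither of the two outputs is a prefix of the other. So $E$ is lossless and has no fork. Let $T'=T\circ E$.

For $C\in\ILPDC$, let $M_C$ be the machine that Lemma~\ref{lem:normalform} gives for $C$ and $T'$. We claim that $(\mathrm{id},M_C)$ is blind for $P_{14}$. Given $w$, choose a push command $s$ that leaves $E$ in state $0$. After $w'=ws10$ the transducer $E$ is in state $*$, and $T$ is in state $p$. Put $A_0=w'01^\omega$ and $A_1=w'10^\omega$. Conditions 1 and 2 of Definition~\ref{def:blind} are clear. Since $E(A_b)=E(w')X_b$, we have $T'(A_0)=T'(A_1)$, so $C$ has the same run in both cases. From time $n$ on, the heights of $M_C$ are, up to scaling and a bounded error, the heights of this run after $T'(w')$ sampled at bounded gaps. This gives condition 3.

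Theorem~\ref{thm:hide} now gives a normal sequence $Y$ with $R_{\PD}(Y)<1$ and
\[
|C(T'(Y\pre n))|\ge n-o(n)\qquad\text{for all }C\in\ILPDC .
\]
By Corollary~\ref{cor:normaldeep} the sequence $Y$ is PD-deep, and by Lemma~\ref{lem:nofork} so is $S=E(Y)$.

Fix $\varepsilon>0$. Lemma~\ref{lem:transfer}, applied to $T'$ and the identity compressor, gives an ILFST $F$ with $|F(T'(Y\pre n))|\le(1+\varepsilon)n$. On the prefixes $T'(Y\pre n)$ of $T(S)$, no ILPDC beats $F$ by more than $\varepsilon n+o(n)$ bits. These prefixes have length at least $bn-1$, where $b>0$ does not depend on $\varepsilon$. As $\varepsilon$ is arbitrary, $T(S)$ is not PD-deep.
\end{proof}

\subsection{Separation from Finite-State Depth}

Let $D^k(x)$ be the length of a shortest input on which some FST with a description of at most $k$ bits outputs $x$. A sequence $S$ is \emph{FS-deep} \cite{DM} if there is an $\alpha>0$ such that for every $k$ there is a $k'$ with $D^k(S\pre n)-D^{k'}(S\pre n)\ge\alpha n$ for infinitely many $n$. Forks do no harm to this notion. The argument follows \cite{DM}, with block coding in place of the inverse transducer.

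\begin{theorem}\label{thm:fs}
If $T\in\ILFST$ and $S$ is FS-deep, then $T(S)$ is FS-deep.
\end{theorem}

\begin{proof}
Let $\alpha$ witness the depth of $S$, and fix $k$. Suppose $A(p)=T(x)$ for an FST $A$ of size at most $k$. Cut $x$ into blocks $x_i$ of length $\ell$, the last possibly shorter. Cut $p$ into pieces $p_i$ at the first times when the output of $A$ covers $T(x_1\cdots x_i)$. Since $T$ is lossless, $x_i$ is determined by $p_i$ and $O(1)$ further bits. These specify $A$, its state, its surplus output at both ends of $p_i$, and the states of $T$ at both ends of $x_i$. Thus $K(x_i)\le|p_i|+O(1)$.

Consider an FST that decodes shortest descriptions of strings of length at most $\ell$, each preceded by its length. For large $\ell$ it gives a $k_1$ such that, for all $x$,
\[
D^{k_1}(x)\le D^k(T(x))+\alpha|x|/2+O(1).
\]
Choose $k_2$ so that $D^{k_1}(x)-D^{k_2}(x)\ge\alpha|x|$ for infinitely many prefixes $x$ of $S$. Composing with $T$ gives a $k_3$ with $D^{k_3}(T(x))\le D^{k_2}(x)$ for all $x$. On those prefixes, $D^k(T(x))-D^{k_3}(T(x))\ge\alpha|x|/2-O(1)$. Since $|T(x)|\le a|x|$ with $a$ depending only on $T$, the sequence $T(S)$ is FS-deep.
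\end{proof}

\subsection{Rational Arithmetic}

For affine maps the loss is as large as it can be: the image is not compressible at all. One real witnesses this for all non-dyadic maps at once.

\begin{theorem}\label{thm:arith}
For every $0<\beta<1/2$ there is a normal real $x$ such that
\begin{enumerate}
\item $\textup{PD-depth}(g(x))\ge1/2-\beta$ and $R_{\PD}(g(x))<1/2+\beta$ for all $g\in\Dy$;
\item $\rho_{\PD}(g(x))=1$ for all $g\in\Aff\setminus\Dy$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $k\ge14$ with $4/k<\beta$. By Lemma~\ref{lem:blind}, we may apply Theorem~\ref{thm:hide} to the set of all observers $(g,M)$ such that $g\notin\Dy$ or $M$ is stackless. Let $x$ be the resulting real. Part 2 follows from Lemma~\ref{lem:normalform}. The stackless observers show that every $g(x)$ is normal. Part 1 then follows from Lemma~\ref{lem:dyadic} and Corollary~\ref{cor:normaldeep}.
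\end{proof}

\begin{corollary}
A map $g\in\Aff$ sends all PD-deep reals to PD-deep reals if and only if $g\in\Dy$. It sends all PD-incompressible reals to PD-incompressible reals if and only if $g^{-1}\in\Dy$.
\end{corollary}

\begin{proof}
Both conditions are sufficient by Lemma~\ref{lem:dyadic}. Let $x$ be as in Theorem~\ref{thm:arith}. If $g\notin\Dy$, then $x$ is PD-deep and $g(x)$ is not. If $g^{-1}\notin\Dy$, then $g^{-1}(x)$ is PD-incompressible and its image $x$ is not.
\end{proof}

Our last result shows that Lemma~\ref{lem:dyadic} is the only constraint on which affine images of a real are deep. For example, $3x$ and $5x$ can both be PD-deep while $x$ is PD-incompressible. The proof lets the images that should be deep take turns, each receiving a positive share of the positions.

\begin{theorem}\label{thm:sets}
For a set $\mathcal U\subseteq\Aff$, the following are equivalent.
\begin{enumerate}
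\item There is a real $x$ with $\mathcal U=\{g\in\Aff: g(x)\text{ is PD-deep}\}$.
\item $f\circ g\in\mathcal U$ for all $f\in\Dy$ and $g\in\mathcal U$.
\item There is a normal real $x$ such that $g(x)$ is PD-deep for all $g\in\mathcal U$ and PD-incompressible for all $g\in\Aff\setminus\mathcal U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3 implies 1, and 1 implies 2 by Lemma~\ref{lem:dyadic}. Assume 2. If $\mathcal U$ is empty, take any $x$ with $K(\ex x\pre n)\ge n-o(n)$. By Lemma~\ref{lem:windows} and losslessness, all its images are PD-incompressible.

Otherwise, list $\mathcal U$ as $g_1,g_2,\dots$. Put $\sigma_i=9^{-2^i}/2$ and $k_i=8/\sigma_i$. List also the pairs $(g,M)$, with $g\in\Aff$ and $M$ a lossless stack machine, such that $g\notin\mathcal U$ or $M$ is stackless.

We construct nested intervals in $[0,1]$. An interval has \emph{index} $i$ and \emph{rank} $n$ if it has the form $\{x:g_i(x)-a\text{ extends }w\}$, for an integer $a$ and a string $w$ of length $n$. For each $i$, only finitely many $a$ are possible. In the coordinate $y=g_i(x)-a$, a listed pair $(g,M)$ becomes the observer $(g\circ(g_i-a)^{-1},M)$. If $g\notin\mathcal U$, its map is not in $\Dy$, by 2. So every such observer is blind or stackless.

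Choose increasing integers $L_s$ that bound the following quantities, for all indices $i,i'\le s$, all possible $a$ and the first $s$ pairs.
\begin{itemize}
\item The number $k_i+3$, and the length of a round of Lemma~\ref{lem:round} for $P_{k_i}$, these observers and $\varepsilon=1/s$.
\item The cost of changing index: every interval of index $i'$ and rank $n$ contains one of index $i$ and rank between $n$ and $n+L_s$.
\item The number of bits needed to specify one of these observers, one of its states and two list entries in Lemma~\ref{lem:windows}.
\end{itemize}

Start with an interval of index $1$ and large rank, and proceed in phases $t=1,2,\dots$. Suppose phase $t$ starts at rank $n$. Let $s$ be largest with $L_s\le\sqrt n$. Let $2^e$ be the largest power of $2$ dividing $t$, and put $i=\min(s,e+1)$. First pass to a subinterval of index $i$. Next append at most $k_i+3$ bits so that $P_{k_i}$, having read the whole current string, is either ready or in the part $z$ of a skip command. In the second case, complete the command with a string $v$ of complexity at least $|v|-1$ given everything before it. The rank is now at most $3n$. Finally, append rounds until the rank is at least $8n$. The phase ends at rank at most $9n$, and its rounds fill at least half of all positions up to that rank.

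Every round contains both bits, so the intervals have a common point $x$.

Fix a listed pair $(g,M)$ and a late phase. On each round $Z$, the machine $M$ outputs at least $(1-1/s)|Z|$ bits. Every prefix $v'$ of $v$ has complexity at least $|v'|-O(\log n)$ given the preceding string. By losslessness, $M$ outputs at least $|v'|-O(\sqrt n)$ bits on the corresponding window. The remaining positions of the phase, together with any unfinished round, number $O(\sqrt n)$. The ranks grow geometrically and $s\to\infty$, so $\rho_M(g(x))\ge1$. Hence every $g(x)$ is normal, and $g(x)$ is PD-incompressible for $g\notin\mathcal U$.

Now fix $i$. Eventually any $2^i$ consecutive phases include one of index $i$. So in every long prefix of $\ex{g_i(x)}$, the rounds of the last completed phase of index $i$ fill at least a fraction $\sigma_i$ of the positions. On these, $P_{k_i}$ outputs at most $3/4$ bits per input bit. Elsewhere it outputs at most $1+1/k_i$ bits per input bit, up to an additive constant. Therefore
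\[
R_{\PD}(g_i(x))\le1+1/k_i-\sigma_i/4=1-\sigma_i/8 .
\]
By Corollary~\ref{cor:normaldeep}, $g_i(x)$ is PD-deep.
\end{proof}

\end{document}
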